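# A Nonlinear Entropy Power Inequality and the Synergy of Monotone Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pairwise mutual informations a noise-free interaction $T=g(X,Y)$ can have when $g$ is monotone in one argument. Assign to each pair of variables the angle $\arcsin e^{-I}$, where $I$ is their mutual information. We prove that the three angles of $(X,Y,T)$ sum to at most $\pi$, for any joint law of the predictors and with no smoothness assumption on $g$. We characterize equality, and bound the deficit from below by a measure of nonlinearity. For independent predictors and $g(x,y)=x+y$, the inequality is Shannon's entropy power inequality. Two consequences follow for network inference with Gaussian predictors. First, the pairwise informations of a monotone interaction, when positive and finite, are exactly those of some additive response. Second, for a class of partial information decompositions that includes $I_\cap^{\min}$ and $I_\cap^{\rm BROJA}$, synergy at high resolution is maximized among monotone responses by a linear one, in which the predictors do not interact.

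## I. Introduction

Synergy networks rest on the premise that two predictors which interact in producing a response will carry an unusual amount of synergistic information about it [5]. Milzman and Lyzinski [1] examined this premise within the partial information decomposition (PID) framework [2]. For a noise-free interaction $T=g(X,Y)$, they expressed the unique information atoms through the ratio $|\partial_yg|/|\partial_xg|$, and they solved the linear kernel exactly. They found the signed $I_\cap^{\rm PM}$ PID [4] to be non-specific. Their simulations suggested that $I_\cap^{\min}$ lacks sensitivity, and they suspected the same of $I_\cap^{\rm BROJA}$ [3].

Behind these findings is a question that precedes the choice of a PID: how does the shape of $g$ constrain the information that each predictor carries about $T$? We answer it for every kernel that is monotone in one argument, a class that contains both kernels studied in [1]. Our main result, Theorem 1, is
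$$
\arcsin e^{-I(T;X)}+\arcsin e^{-I(T;Y)}+\arcsin e^{-I(X;Y)}\le\pi. \tag{1}
$$
For independent predictors this reads
$$
e^{-2I(T;X)}+e^{-2I(T;Y)}\le 1. \tag{2}
$$
If $T=X+Y$, then $I(T;X)=h(T)-h(Y)$, and (2) is the entropy power inequality (EPI) $e^{2h(X)}+e^{2h(Y)}\le e^{2h(X+Y)}$. Thus the EPI does not depend on addition. Monotonicity in one variable is enough, and the other variable may enter in any way.

Inequality (1) bounds from below what the predictors reveal separately, and a linear kernel attains the bound. Synergy concerns what they fail to reveal separately, so (1) bounds it from above by its value on a linear kernel. Section V makes this precise. In the settings treated there, synergy ranks a linear pair above true monotone interactions, and passing from $I_\cap^{\min}$ to $I_\cap^{\rm BROJA}$ cannot change this.

## II. Previous Work

### A. Synergy in Continuous Systems

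Barrett [6] showed that several PIDs coincide with the minimal mutual information (MMI) PID for jointly Gaussian systems with a scalar target, and that such systems can be synergistic. Recent work treats Gaussian vectors [7, 8]. For non-Gaussian systems there are numerical estimators [9] and the integral formulas of [1]. We are not aware of an earlier sharp bound that holds over a nonparametric class of kernels.

### B. Entropy Power Inequalities

The EPI is due to Shannon and Stam [10]. The closest antecedent of our argument is Rioul's proof [11], recently used for stability in [12]. It transports both summands to Gaussians and rotates them. That method can be adapted to smooth kernels that increase in both of two independent arguments. We transport the response as well, and replace the rotation by the triangle inequality on the unit sphere of $L^2$. This removes every hypothesis on $X$ and on the dependence between the predictors.

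For a sum of dependent variables, (1) is a reformulation of the entropic form of the sharp Young inequality [13]. Madiman, Melbourne and Roberto [14] proved a conditional EPI for log-supermodular densities, which Corollary 1 strengthens for real pairs. Nonlinear maps appear in Borell's form of the Prékopa–Leindler inequality [15], in the local nonlinear Brascamp–Lieb inequality [16], and in entropy bounds on finite alphabets [17].

Our ingredients are classical. The cosine of our angle is Linfoot's informational correlation [20], and Lemma 2 is standard. The first inequality in Lemma 3 is a conditional form of the dimensional refinement of Talagrand's transport inequality [18, 19]. Its remainder estimate uses the argument of Bretagnolle and Huber [21].

## III. Preliminaries

Logarithms are natural, and $\varphi,\Phi$ denote the standard normal density and distribution function. Unless stated otherwise, $X$ takes values in an arbitrary standard Borel space, while $Y$ and $T$ are real. For unit vectors in $L^2$, the angle $\angle(A,B)=\arccos\mathbb E[AB]$ satisfies the triangle inequality. A *normalized Gaussian pair* is a centered Gaussian pair with unit variances and correlation $\rho\in(-1,1)$.

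### A. Normal Scores

**Definition 1 (Normal Scores).** If $V$ is atomless, its normal score is $V^*=\Phi^{-1}(F_V(V))$. If the conditional law of $V$ given $X$ is almost surely atomless, its conditional normal score is $Z_{V|X}=\Phi^{-1}(F_{V|X}(V|X))$.

Both scores are standard normal, and $Z_{V|X}$ is independent of $X$. The variables $V$ and $V^*$ determine each other almost surely, so they have the same mutual informations. If $V$ is atomless and $I(V;X)<\infty$, the conditional laws are absolutely continuous with respect to the law of $V$, so $Z_{V|X}$ is defined.

**Lemma 1.** *Let $B=f(X,A)$, where each $f(x,\cdot)$ is nondecreasing. If $Z_{B|X}$ is defined, then so is $Z_{A|X}$, and the two are almost surely equal.*

*Proof.* A conditional atom of $A$ would produce one of $B$. Monotonicity gives $F_{B|X}(B|X)\ge F_{A|X}(A|X)$. Both sides are uniform on $[0,1]$, so they agree. ∎

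### B. Information Angles

**Definition 2 (Information Angle).** We set $\theta(A,B)=\arcsin e^{-I(A;B)}\in[0,\pi/2]$.

Independent variables are at a right angle, and a normalized Gaussian pair has $\theta=\arccos|\rho|$.

**Lemma 2.** *If $A$ and $B$ are each standard normal, then $e^{-I(A;B)}\le\sin\angle(A,B)$. In particular, $\theta(A,B)\le\angle(A,B)$.*

*Proof.* Let $r=\mathbb E[AB]$. If $|r|=1$, the information is infinite. Otherwise, since $\mathbb E(A-rB)^2=1-r^2$,
$$
I(A;B)=\mathbb E\,D\big(P_{A|B}\,\|\,N(rB,1-r^2)\big)-\tfrac12\log(1-r^2)\ge-\tfrac12\log(1-r^2).\qquad∎
$$

**Lemma 3.** *Let $V$ be atomless with $I(V;X)<\infty$. Put $Z=Z_{V|X}$, $c=\mathbb E[V^*Z]$ and $d=e^{-I(V;X)}$. Then $d\le c\le1$, and there is a function $m$ such that*
$$
\mathbb E\,|V^*-cZ-m(X)|\le\sqrt{2\pi c\,(c-d)}. \tag{3}
$$

*Proof.* By Lemma 1 we may assume $V=V^*$. Let $f_x$ and $F_x$ be the conditional density and distribution function of $V$, and let $q_x=F_x^{-1}\circ\Phi$. Then $q_x$ is increasing, $F_x\circ q_x=\Phi$, and $V=q_X(Z)$ almost surely.

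For almost every $z$, the function $q_x$ is differentiable at $z$, and $F_x$ has derivative $f_x$ at $q_x(z)$. The second assertion holds because $q_x(Z)$ has a density. The chain rule gives $f_x(q_x(z))\,q_x'(z)=\varphi(z)$. Since $V$ and $Z$ have the same law,
$$
I(V;X)=\mathbb E\log\frac{f_X(V)}{\varphi(V)}=\mathbb E\log\frac{\varphi(Z)}{\varphi(V)\,q_X'(Z)}=-\mathbb E\log q_X'(Z). \tag{4}
$$
Gaussian integration by parts against the Stieltjes measure $dq_x$, followed by Jensen's inequality, gives
$$
c=\mathbb E\int\varphi(z)\,dq_X(z)\ \ge\ \mathbb E\,q_X'(Z)\ \ge\ d. \tag{5}
$$
Also $c\le1$ by the Cauchy–Schwarz inequality.

For (3), put $u=q'_X(Z)/c$ and $t=\mathbb E(1-u)_+$. Then $\mathbb E\min(1,u)=1-t$. Since $\mathbb Eu\le1$, we also have $\mathbb E\max(1,u)\le1+t$. By (4), Jensen and Cauchy–Schwarz,
$$
d/c\le(\mathbb E\sqrt u)^2\le\mathbb E\min(1,u)\;\mathbb E\max(1,u)\le1-t^2 .
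$$
By (5), the signed measure $P_X(dx)\,\varphi(z)\,(dq_x(z)-c\,dz)$ has total mass zero. Its negative part has mass $ct$, so its total variation is $2ct\le2\sqrt{c(c-d)}$.

Take $m(x)=q_x(0)$. Bound $|q_x(Z)-q_x(0)-cZ|$ by the variation of $dq_x-c\,dz$ between $0$ and $Z$. Then Tonelli's theorem gives
$$
\mathbb E|V-cZ-m(X)|\le\mathbb E\int\Phi(-|z|)\,|dq_X(z)-c\,dz| .
$$
The tail bound $\Phi(-|z|)\le\sqrt{\pi/2}\,\varphi(z)$ now yields (3). ∎

### C. Partial Information Decomposition

A bivariate PID consists of atoms $R,U_X,U_Y,S$ satisfying
$$
I(T;X)=R+U_X,\qquad I(T;Y)=R+U_Y,\qquad I(T;X,Y)=R+U_X+U_Y+S .
$$
We call $X$ a *garbling* of $Y$ if there is a Markov chain $T\to Y\to X'$ with $(T,X')$ distributed as $(T,X)$.

**Definition 3 (Blackwell PID).** A PID is *Blackwell* if $U_X,U_Y\ge0$, and a predictor has zero unique information whenever it is a garbling of the other.

The second condition is the operational requirement of [3]. The BROJA and MMI PIDs are Blackwell. So is the $I_\cap^{\min}$ PID: its unique information is $\mathbb E(I_X(T)-I_Y(T))_+$, and the specific information $I_X(t)=D(P_{X|T=t}\|P_X)$ obeys data processing. The signed $I_\cap^{\rm PM}$ PID is not Blackwell.

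When $I(T;X,Y)$ is finite, every Blackwell PID satisfies
$$
S(T;X,Y)\le I(T;X,Y)-\max\{I(T;X),I(T;Y)\}, \tag{6}
$$
with equality if one predictor is a garbling of the other.

## IV. The Information Triangle of a Monotone Interaction

### A. Bivariate Interactions

**Definition 4 (Monotone Interaction).** We call $T=g(X,Y)$ a *monotone interaction* if $g$ is measurable, $g(x,\cdot)$ is nondecreasing for every $x$, and $T$ is atomless. Its *angle deficit* is
$$
\Delta=\pi-\theta(T,X)-\theta(T,Y)-\theta(X,Y).
$$
When $Y$ is atomless, its *nonlinearity* is
$$
\nu(T)=\inf_{b\in\mathbb R,\ m}\ \mathbb E\,|T^*-bY^*-m(X)|\ \in[0,1].
$$

Kernels that are nonincreasing in $y$ are covered by replacing $T$ with $-T$. The integrable variables $bY^*+m(X)$ form a closed subspace of $L^1$. Hence $\nu(T)=0$ only if $T$ is a monotone function of such an additive expression.

**Theorem 1 (Nonlinear Entropy Power Inequality).** *Let $T=g(X,Y)$ be a monotone interaction, with any joint law of $(X,Y)$.*

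*(i) We have $\Delta\ge0$. That is, (1) holds.*

*(ii) If $I(T;X)$ and $I(X;Y)$ are finite, then*
$$
\Delta\ \ge\ \pi-\theta(T,X)-\theta(X,Y)-\angle(T^*,Y^*)\ \ge\ \frac{e^{-I(X;Y)}}{4\pi}\,\nu(T)^2. \tag{7}
$$

*(iii) If all three informations are finite, then $\Delta=0$ if and only if*
$$
T^*=Z\sin\alpha+U\cos\alpha,\qquad Y^*=Z\sin\beta-U\cos\beta, \tag{8}
$$
*where $U$ is a standard normal function of $X$, $Z$ is standard normal and independent of $X$, and $\alpha,\beta\in(0,\pi/2]$ satisfy $\pi/2\le\alpha+\beta<\pi$.*

For independent predictors, (i) says $\theta(T,X)+\theta(T,Y)\le\pi/2$, which is (2).

The idea of the proof is that $T$ and $Y$ have the same conditional rank given $X$. If $X$ says little about either variable, both stay close to that common rank. They are then close to each other, which forces $I(T;Y)$ to be large.

*Proof.* If $I(T;X)$ or $I(X;Y)$ is infinite, one angle vanishes and (i) is trivial. Assume both are finite. By Lemma 1, $Y$ is atomless and
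$$
Z:=Z_{T|X}=Z_{Y|X}.
$$
Let $c_T,d_T,m_T$ and $c_Y,d_Y,m_Y$ be given by Lemma 3 for $V=T$ and $V=Y$. Put $\delta_T=c_T-d_T\ge0$ and $\delta_Y=c_Y-d_Y\ge0$.

By Lemma 2 and the triangle inequality through $Z$,
$$
\begin{aligned}
\theta(T,Y)\le\angle(T^*,Y^*)&\le\arccos c_T+\arccos c_Y\\
&=\pi-\arcsin c_T-\arcsin c_Y\\
&\le\pi-\theta(T,X)-\theta(X,Y)-\delta_T-\delta_Y ,
\end{aligned}\tag{9}
$$
where the last step uses $\arcsin'\ge1$. This proves (i) and the first inequality in (7).

Eliminate $Z$ between the two instances of (3), taking $b=c_T/c_Y$. This gives
$$
\nu(T)\le\sqrt{2\pi c_T\delta_T}+\frac{c_T}{c_Y}\sqrt{2\pi c_Y\delta_Y}.
$$
By Cauchy–Schwarz,
$$
\nu(T)^2\le2\pi\Big(c_T+\frac{c_T^2}{c_Y}\Big)(\delta_T+\delta_Y)\le\frac{4\pi}{d_Y}(\delta_T+\delta_Y).
$$
Together with (9), this proves (ii).

For (iii), suppose $\Delta=0$, and put $\alpha=\theta(T,X)$ and $\beta=\theta(X,Y)$. Since $\theta(T,Y)\in(0,\pi/2]$, we have $\pi/2\le\alpha+\beta<\pi$. By (9), $\delta_T=\delta_Y=0$ and $\angle(T^*,Y^*)=\pi-\alpha-\beta$. Then (3) gives
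$$
T^*=Z\sin\alpha+m_T(X),\qquad Y^*=Z\sin\beta+m_Y(X).
$$
Dividing characteristic functions shows that $m_T(X)\sim N(0,\cos^2\alpha)$ and $m_Y(X)\sim N(0,\cos^2\beta)$. Moreover,
$$
\mathbb E[m_T(X)m_Y(X)]=-\cos(\alpha+\beta)-\sin\alpha\sin\beta=-\cos\alpha\cos\beta .
$$
This is equality in Cauchy–Schwarz, and at least one cosine is nonzero. So (8) holds for a standard normal function $U$ of $X$.

Conversely, (8) gives $\theta(T,X)=\alpha$ and $\theta(X,Y)=\beta$. It also makes $(T^*,Y^*)$ Gaussian with correlation $-\cos(\alpha+\beta)\ge0$, so $\theta(T,Y)=\pi-\alpha-\beta$. ∎

The theorem has a vector form, which contains the EPI in $\mathbb R^p$.

**Proposition 1 (Triangular Kernels).** *Let $Y,T\in\mathbb R^p$ have densities. Suppose $T_j=g_j(X,Y_1,\dots,Y_j)$, with each $g_j$ strictly increasing in its last argument. Then (1) holds with every information divided by $p$.*

*Proof.* We may assume $I(T;X)$ and $I(X;Y)$ are finite. Given $X$, the vectors $T_{<j}$ and $Y_{<j}$ determine each other. So Lemma 1 gives $Z_j:=Z_{T_j|X,T_{<j}}=Z_{Y_j|X,Y_{<j}}$. Put $T_j^*=Z_{T_j|T_{<j}}$ and $Y_j^*=Z_{Y_j|Y_{<j}}$. Each of $Z,T^*,Y^*$ is a standard Gaussian vector.

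Apply Lemma 3 conditionally on $T_{<j}$. Jensen's inequality and the chain rule give
$$
\tfrac1p\,\mathbb E\langle T^*,Z\rangle\ge\tfrac1p\sum_je^{-I(T_j;X|T_{<j})}\ge e^{-I(T;X)/p},
$$
and likewise for $Y$. The proof of Lemma 2 gives $I(T;Y)\ge-\frac p2\log(1-r^2)$ for $r=\frac1p\mathbb E\langle T^*,Y^*\rangle$. Now repeat (9) with the inner product $\frac1p\mathbb E\langle\cdot,\cdot\rangle$. ∎

### B. Networks of Predictors

Let $\boldsymbol X=(X_1,\dots,X_n)$ have a joint density. Write $\boldsymbol X_{-i}$ for the predictors other than $X_i$, and put $Z_i=Z_{X_i|\boldsymbol X_{-i}}$.

**Theorem 2 (Extremality of Linear Responses).** *Let $T=g(\boldsymbol X)$ be atomless, with $g$ nondecreasing in each coordinate. Put $d_i=e^{-I(T;\boldsymbol X_{-i})}$. Let $L$ be the orthogonal projection of $T^*$ onto the span of $Z_1,\dots,Z_n$, and let $r=\|L\|_2\le1$. Then $d_i\le\mathbb E[T^*Z_i]$ for all $i$. Furthermore:*

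*(i) If the predictors are independent, then $\sum_id_i^2\le r^2$.*

*(ii) If $\boldsymbol X\sim N(0,\Sigma)$, then $L$ is linear in $\boldsymbol X$, and $d_i\le r\,e^{-I(L;\boldsymbol X_{-i})}$ for all $i$.*

*(iii) If in addition $\Sigma$ has nonnegative entries and $\sigma_i^2=\operatorname{Var}(X_i|\boldsymbol X_{-i})$, then*
$$
1-\sum_{i,j}\frac{\Sigma_{ij}}{\sigma_i\sigma_j}\,d_id_j\ \ge\ \mathbb E(T^*-L)^2 . \tag{10}
$$
*The left side vanishes if and only if $T^*$ is linear in $\boldsymbol X$.*

By (ii), a single linear response has every leave-one-out information at most that of $T$. The left side of (10) is a statistic, built from mutual informations and $\Sigma$, that detects every departure of $T^*$ from linearity.

*Proof.* If $d_i>0$, then $d_i\le\mathbb E[T^*Z_i]$ by Lemmas 1 and 3. If $d_i=0$, the same bound follows from Chebyshev's association inequality given $\boldsymbol X_{-i}$. For independent predictors the $Z_i$ are orthonormal, which gives (i).

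In the Gaussian case, $Z_i$ is the standardized residual of $X_i$ on $\boldsymbol X_{-i}$. So $L=\sum_ib_iX_i$, where $b_i\sigma_i=\mathbb E[LZ_i]=\mathbb E[T^*Z_i]\ge d_i$. Since $\operatorname{Var}(L|\boldsymbol X_{-i})=b_i^2\sigma_i^2$, we have $r\,e^{-I(L;\boldsymbol X_{-i})}=b_i\sigma_i$. This gives (ii).

For (iii), insert $b_i\ge d_i/\sigma_i$ into $\mathbb E(T^*-L)^2=1-\sum_{i,j}\Sigma_{ij}b_ib_j$. If the left side of (10) vanishes, then $T^*=L$. Conversely, $T^*=L$ gives $d_i=b_i\sigma_i$, and the left side vanishes. ∎

**Corollary 1 (Dependent Summands).** *Let $(X,Y)$ be a real pair with a density, and suppose the entropies below are finite. Write $N=e^{2h}$ and $s=-\mathbb E[Z_{X|Y}Z_{Y|X}]$. If $s\ge0$, then*
$$
(1-s^2)\,N(X+Y)\ge N(X|Y)+N(Y|X)+2s\sqrt{N(X|Y)\,N(Y|X)} .
$$
*The condition $s\ge0$ holds whenever $Y$ is stochastically increasing in $X$.*

For real pairs, this weakens the hypothesis of [14, Theorem 1.1] and strengthens its conclusion. It is an equality for every Gaussian pair with correlation $\rho\ge0$, where $s=\rho$.

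*Proof.* Let $T=X+Y$ and $c_i=\mathbb E[T^*Z_i]$. The Gram determinant of $(T^*,Z_1,Z_2)$ is $1-s^2-c_1^2-c_2^2-2sc_1c_2\ge0$. By Theorem 2 we may replace $c_i$ with $d_i$. Here $d_1^2=N(X|Y)/N(T)$ and $d_2^2=N(Y|X)/N(T)$.

For the last claim, condition on $Y$. Then $Z_{Y|X}$ is nonincreasing in $X$, while $Z_{X|Y}$ is nondecreasing in $X$ and has mean zero. Chebyshev's association inequality gives $s\ge0$. ∎

### C. Examples: The Role of the Hypotheses

Monotonicity cannot be dropped. For a normalized Gaussian pair and $T=\sin(\omega(X+Y))$, both $I(T;X)$ and $I(T;Y)$ tend to zero as $\omega\to\infty$. So (1) eventually fails.

Nor can $Y$ be a vector in which a scalar response merely increases coordinatewise. For independent standard normals and $0<\epsilon<1$, let
$$
T=X_1+X_2+X_3+X_4+\epsilon\sin(X_1-X_2)\sin(X_3-X_4).
$$
This increases in every coordinate. Put $w=(\mathbb E\sin^2(X_1-X_2))^2$. The variance bound gives $e^{2h(T)}\le2\pi e(4+\epsilon^2w)$. The low signal-to-noise expansion for the Gaussian channel [22] gives $e^{2h(T|X_1,X_2)}=2\pi e\,(2+\epsilon^2w+o(\epsilon^2))$, and likewise for $(X_3,X_4)$. For small $\epsilon$, the independent sources $(X_1,X_2)$ and $(X_3,X_4)$ therefore violate (2).

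## V. Consequences for Synergy Network Inference

Throughout this section $(X,Y)$ is a normalized Gaussian pair, as in [1], and $\beta=\theta(X,Y)=\arccos|\rho|$.

### A. The Exact Region of Pairwise Informations

**Theorem 3 (Additive Mimicry).** *Let $I_1,I_2\in(0,\infty)$ and $\theta_j=\arcsin e^{-I_j}$. The following are equivalent.*

*(a) Some monotone interaction has $I(T;X)=I_1$ and $I(T;Y)=I_2$.*

*(b) $\theta_1+\theta_2+\beta\le\pi$.*

*(c) Some additive response $T=a(X)+b(Y)$, with $a,b$ smooth and strictly monotone, has $I(T;X)=I_1$ and $I(T;Y)=I_2$.*

Thus (1) is the only constraint. Since $I(T;X,Y)=\infty$ for all these systems, no function of their mutual informations can separate monotone interactions from nonlinear main effects. Positive, finite pairwise informations rule out an additive response only when $\Delta<0$. By Theorem 1, this requires a kernel that is monotone in neither argument.

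*Proof.* Clearly (c) implies (a), after changing the sign of $T$ if necessary. Theorem 1 shows that (a) implies (b).

Assume (b). By symmetry we may take $\rho\ge0$ and $\theta_2\le\theta_1$. Write $Y=\rho X+Z\sin\beta$. For $\kappa>\rho$,
$$
I(Y-\kappa X;X)=\tfrac12\log\big(1+(\kappa-\rho)^2/\sin^2\beta\big)
$$
is strictly increasing in $\kappa$. It equals $I_1$ at $\kappa_0=\sin(\theta_1+\beta)/\sin\theta_1>\rho$.

Let $f$ be smooth, with $f'$ bounded and bounded away from zero, and let $T=Y-\kappa f(X)$. Since $h(Y|X)=h(X|Y)$, a change of variables gives the discrepancy formula of [1]:
$$
I(T;Y)-I(T;X)=-\log\kappa-\mathbb E\log f'(X). \tag{11}
$$
Put $\lambda(\kappa)=\log\kappa+I_2-I_1$. Because $\theta_2\le\theta_1+\beta\le\pi-\theta_2$,
$$
\lambda(\kappa_0)=\log\frac{\sin(\theta_1+\beta)}{\sin\theta_2}\ge0 .
$$
If $\lambda(\kappa_0)=0$, then $T=Y-\kappa_0X$ proves (c).

Otherwise choose $\rho<\kappa_-<\kappa_0<\kappa_+$ with $\lambda(\kappa_-)>0$. Let $\psi\ge0$ be smooth and supported in $[0,\eta]$, with $\mathbb E\psi(X)=1$. For $\kappa\in[\kappa_-,\kappa_+]$ set
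$$
f_\kappa(x)=\int_0^xe^{-\lambda(\kappa)\psi(t)}\,dt,\qquad T_\kappa=Y-\kappa f_\kappa(X).
$$
By (11), $I(T_\kappa;Y)-I(T_\kappa;X)=I_2-I_1$ for every $\kappa$. Also $|f_\kappa(x)-x|\le\eta$.

On responses of the form $T=Y+a(X)$, the quantity $I(T;X)=h(T)-h(Y|X)$ is continuous under $L^2$ convergence. Indeed, mutual information is lower semicontinuous, and entropy is upper semicontinuous when second moments converge. So for small $\eta$ we have $I(T_{\kappa_-};X)<I_1<I(T_{\kappa_+};X)$. The intermediate value theorem gives a $\kappa$ with $I(T_\kappa;X)=I_1$, and then $I(T_\kappa;Y)=I_2$. ∎

### B. Synergy of Discretized Responses

Noise-free synergy is infinite, so kernels must be compared at finite resolution. For an atomless $T$, let $[T]_k\in\{1,\dots,k\}$ be its bin among $k$ consecutive bins of equal probability. Every kernel then has the same joint information, $I([T]_k;X,Y)=\log k$.

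**Theorem 4 (Reversal of the Synergy Ranking).** *Let $L=Y-X$ if $\rho>0$, and $L=Y+X$ otherwise. For every Blackwell PID, every monotone interaction $T$, and every $k\ge2$,*
$$
S([L]_k;X,Y)-S([T]_k;X,Y)\ \ge\ \frac{1-|\rho|}{8\pi}\,\nu(T)^2-\frac2{\sqrt k}. \tag{12}
$$

The linear response $L$ therefore comes within $2/\sqrt k$ of the largest synergy of any monotone interaction. It strictly outranks each one with $\nu(T)>0$ once $k$ is large enough.

*Proof.* Write $Q=[T]_k$ and $\Delta_k=\pi-\beta-\theta(Q,X)-\theta(Q,Y)$.

We first reduce (12) to a bound on $\Delta_k$. For a suitable sign, $(L,\pm X)$ has the law of $(L,Y)$. So (6) is an equality for $[L]_k$. Since $e^{-I(L;Y)}=\cos(\beta/2)$, data processing gives
$$
S([L]_k;X,Y)\ge\log k+\log\cos(\beta/2).
$$
The smaller of $\theta(Q,X)$ and $\theta(Q,Y)$ is at most $(\pi-\beta-\Delta_k)/2$. So (6) gives
$$
S(Q;X,Y)\le\log k+\log\cos\big((\beta+\Delta_k)/2\big).
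$$
By concavity of $\log\cos$,
$$
S([L]_k;X,Y)-S(Q;X,Y)\ge\tfrac12\Delta_k\tan(\beta/2). \tag{13}
$$

To bound $\Delta_k$, we refine $Q$ in two ways. Let $W=F_{Y|X,Q}(Y|X,Q)$, which is uniform and independent of $(X,Q)$. Let $W'$ be uniform and independent of $(X,Y)$. Set
$$
V=\frac{Q-1+W}{k},\qquad V'=\frac{Q-1+W'}{k}.
$$
Both are uniform on $[0,1]$. The first is a monotone interaction with $I(V;X)=I(Q;X)$. The second has $I(V';Y)=I(Q;Y)$, so Lemma 2 gives
$$
\theta(Q,Y)\le\angle(V'^*,Y)\le\angle(V^*,Y)+\angle(V^*,V'^*).
$$
Applying the second inequality in (7) to $V$, we obtain
$$
\Delta_k\ge\frac{\sin\beta}{4\pi}\,\nu(V)^2-\angle(V^*,V'^*). \tag{14}
$$

Given $Q$, the variables $T^*,V^*,V'^*$ have the same law, and the last two are independent. Let $v=\mathbb E\operatorname{Var}(T^*|Q)\le1$. Then
$$
\angle(V^*,V'^*)=\arccos(1-v)\le\tfrac\pi2\sqrt v,\qquad\mathbb E|T^*-V^*|\le2\sqrt v .
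$$
Hence $\nu(V)\ge\nu(T)-2\sqrt v$. Since $\nu(T)\le1$, this gives $\nu(V)^2\ge\nu(T)^2-4\sqrt v$.

Insert these bounds in (13) and (14), using $\sin\beta\tan(\beta/2)=1-|\rho|$ and $\tan(\beta/2)\le1$. The difference in synergy is at least
$$
\frac{1-|\rho|}{8\pi}\nu(T)^2-\Big(\frac1{2\pi}+\frac\pi4\Big)\sqrt v .
$$
The constant in parentheses is less than $1$, and $v\le4/k$ by Computation 1 in the Supplemental Material. ∎

### C. Synergy with a Noisy Predictor

Synergy also becomes finite when the monotone predictor reaches the kernel through noise. Here the comparison has no error term and holds at every noise level. In the spirit of Experiment II of [1], we compare responses with equal joint information.

**Theorem 5 (Comparison at Matched Information).** *Let $Y'=Y+\sigma\xi$, where $\sigma>0$ and $\xi$ is an independent standard normal. Let $T=g(X,Y')$ be a monotone interaction of $X$ and $Y'$ with $I(T;X)<\infty$. Then there is a linear response $L=aX+bY'$ with*
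$$
I(L;X)=I(T;X),\qquad I(L;X,Y)=I(T;X,Y)<\infty,
$$
*such that every Blackwell PID has*
$$
S(T;X,Y)\le S(L;X,Y).
$$
*If $I(L;Y)\ge I(L;X)$, the inequality is strict unless $\nu(T)=0$, where $\nu$ is taken relative to $(X,Y')$.*

*Proof.* Let $Z$ be the standardized residual of $Y'$ on $X$. By Lemma 1, $Z=Z_{T|X}$. Write $Y=\rho X+\tau Z+\xi'$, where $\tau>0$ and $\xi'$ is independent of $(X,Z)$, hence of $T$. Take $c\ge d$ from Lemma 3 with $V=T$, and define
$$
L=dZ-\varepsilon\sqrt{1-d^2}\,X,\qquad\text{where }\varepsilon\in\{\pm1\},\ \varepsilon\rho=|\rho| .
$$
Then $I(L;X)=-\log d=I(T;X)$. Given $X$, each of $T$ and $L$ determines $Z$ and is determined by it. So $I(T;Y|X)=I(L;Y|X)=I(Z;Y|X)<\infty$, and the joint informations agree.

Bessel's inequality gives $|\mathbb E[T^*X]|\le\sqrt{1-c^2}$. Therefore
$$
\mathbb E[T^*Y]\ge\tau c-|\rho|\sqrt{1-c^2}\ge\tau d-|\rho|\sqrt{1-d^2}=\mathbb E[LY]. \tag{15}
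$$
If $\mathbb E[LY]\ge0$, then $I(T;Y)\ge I(L;Y)$ by Lemma 2. If $\mathbb E[LY]<0$, then $|\mathbb E[LY]|<\sqrt{1-d^2}$, so $I(L;Y)<I(L;X)$. In both cases
$$
\max\{I(T;X),I(T;Y)\}\ge\max\{I(L;X),I(L;Y)\}.
$$
In the Gaussian triple $(L,X,Y)$, the predictor less correlated with $L$ is a garbling of the other [6]. So (6) is an equality for $L$, and the comparison follows.

Finally, $\nu(T)>0$ forces $c>d$ by (3), which makes (15) strict. If $I(L;Y)\ge I(L;X)$, we are in the first case above, and the maximum is strictly larger for $T$. ∎

### D. Example: The Sigmoidal Switch

The kernel $g(x,y)=y/(1+e^{\alpha-x})$ of [1] is increasing in $y$ for every $\alpha$. Its direction in $x$ changes with the sign of $y$, so it matters here that Theorem 1 needs only one monotone argument.

We claim $\nu(T)>0$. Almost surely, $T^*$ has the sign of $Y$. If $T^*=bY+m(X)$, this forces $m(X)=0$, because $Y$ has full support given $X$. Then $T$ would be a function of $Y$, which it is not.

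By Theorem 4, for every $\alpha$ and $\rho$ and all large $k$, this interaction has strictly less $I_\cap^{\min}$ synergy and strictly less $I_\cap^{\rm BROJA}$ synergy than the linear response $L$.

## VI. Concluding Thoughts

The linear kernel, which serves in [1] as a solvable example, is the extremal case among all monotone interactions. Nonlinearity opens an angle deficit, which makes the predictors more informative separately and lowers the ceiling on their synergy. For noise-free monotone responses, evidence of nonlinearity should therefore be sought in a deficit such as (10), rather than in high synergy. By Theorem 3, even a deficit cannot tell a bivariate interaction from nonlinear main effects.

Our comparisons do not cover the signed $I_\cap^{\rm PM}$ PID. Nor do they cover noise of fixed size added to the response, such as the contribution of the rest of a large network. The constants in (12) are not optimized, and that bound says nothing at the three-bin resolution simulated in [1]. The second example in Section IV C shows that grouped sources can expose monotone interactions that no scalar pair can. Finding the information region for such sources is a natural next problem.

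## Supplemental Material

**Computation 1.** *If $G$ is standard normal and $k\ge2$, then $\mathbb E\operatorname{Var}(G\mid[G]_k)\le4/k$.*

*Proof.* On a half-line $(a,\infty)$, the conditional variance is $1-\mu(\mu-a)\le1$, where $\mu=\mathbb E[G\mid G>a]$. So each of the two end bins has conditional variance at most $1$.

The tail bound used in Lemma 3 gives $(\Phi^{-1})'(u)\le\sqrt{\pi/2}\,/\min(u,1-u)$. For $2\le j\le k-1$, bin $j$ therefore has length at most $\sqrt{\pi/2}\,/\min(j-1,k-j)$. Its conditional variance is at most a quarter of its squared length. The interior variances thus sum to at most
$$
2\cdot\frac\pi8\sum_{i\ge1}i^{-2}=\frac{\pi^3}{24}<2 .
$$
Each bin has probability $1/k$, which gives the claim. ∎
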